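# Testing in high-dimensional Gaussian linear models: the price of using few inner products with the tested covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

In the high-dimensional permutation tests of Hemerik, Thoresen and Finos, each permuted statistic requires only one inner product with the covariate of interest. We determine how much power is available to any test that uses $k$ such inner products, chosen adaptively with full knowledge of the outcome and the nuisance covariates. The model is Gaussian, with $n$ observations, $q$ independent nuisance covariates and $s$-sparse nuisance regressions. Writing $L=\log(q/n)$, we assume $L\to\infty$, $s\le(q/n)^{1/6}$ and $sL=o(\sqrt n)$. The smallest detectable coefficient then has order $n^{-1/2}\{1+sL/\sqrt{k+sL}\}$. Thus order $(sL)^2$ inner products are necessary and sufficient for the root-$n$ rate. For one confounder and $k=o(L^2)$, we find the detection boundary for unconfounded alternatives with its exact constant. The lower bound on the rate persists for permutation *p*-values that use $k$ inner products *per permutation*, however many permutations are drawn. In this model, no choice of penalty rules or of outcome regression method gives Freedman–Lane HD or Double Residualization both uniform validity and root-$n$ power, provided the outcome regression does not use the tested covariate.

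*keywords:* Permutation test; High-dimensional inference; Detection boundary; Semi-partial correlation; Adaptive linear measurements

## 1 Introduction

Suppose we wish to test whether a covariate $X$ affects an outcome $Y$, adjusting for nuisance covariates $Z$ that far outnumber the observations. Hemerik, Thoresen and Finos (2021) proposed two permutation methods for this task, Freedman–Lane HD and Double Residualization. Both permute ridge residuals of $Y$. The covariate $X$ is either left untouched, which gives a semi-partial correlation, or is multiplied by a ridge residual-forming matrix. Leaving $X$ untouched is attractive when many covariates are tested, since none of them has to be regressed on $Z$.

These authors prove that, in fixed dimension, Double Residualization is asymptotically equivalent to the classical tests under root-$n$ alternatives. In high dimension their evidence comes from simulations. It is natural to ask whether better tuning, a sparse outcome regression or more permutations could deliver a similar guarantee there. If not, how much more must a statistic learn about $X$?

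Existing minimax theory does not answer this. Cai and Guo (2017), Bradic, Fan and Zhu (2022) and Xie and Huang (2026) give lower bounds for unrestricted tests. Under the strong sparsity assumed here, unrestricted tests attain the root-$n$ rate (Zhang and Zhang, 2014; van de Geer et al., 2014). Particular methods that fit only one nuisance regression are known to fail (Belloni, Chernozhukov and Hansen, 2014; Niu et al., 2022). On the other hand, estimators linear in the outcome are nearly optimal under convex constraints on the nuisance coefficients (Armstrong, Kolesár and Kwon, 2020).

Lower bounds on the number of linear measurements are known for sparse recovery (Price and Woodruff, 2011; Arias-Castro, Candès and Davenport, 2013) and for oblivious sketches of sparse regression (Mai et al., 2023). Our problem differs in that the measurements may be tailored to the design and the outcome, and the sparse vector need not be recovered.

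We obtain matching upper and lower bounds for every number $k$ of adaptively chosen inner products, in a sparse Gaussian model satisfying condition (A) below. In several regimes the constants match as well. To our knowledge, this dependence on $k$ and these constants have not been determined before.

The lower bound combines two older ideas. One is that a large Gaussian point cloud looks Gaussian in low-dimensional projections (Diaconis and Freedman, 1984; Bickel, Kur and Nadler, 2018). The other is the truncation argument behind soft covering in information theory (Wyner, 1975; Han and Verdú, 1993). We prove a one-sided likelihood ratio bound that holds for all projections simultaneously, and this is what handles adaptivity.

Section 2 defines the model and the class of tests. Section 3 gives the lower bound, a test attaining it, and the consequences for permutation methods. Section 4 discusses limitations. The proofs of the theorems are in the Supplementary material.

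## 2 Tests based on inner products

### 2.1 Notation and model

Let $Z$ be an $n\times q$ matrix with columns $Z_j$, and let $\xi,\epsilon\in\mathbb R^n$. All their entries are independent standard normal variables. We observe $Z$ and

$$X=Z\theta+(1-\|\theta\|^2)^{1/2}\xi,\qquad Y=X\beta+Z\gamma+\epsilon. \tag{1}$$

Throughout, $\theta$ has at most $s$ nonzero entries and $\|\theta\|\le\rho$, for a fixed $\rho\in(0,1)$. Thus $\rho$ bounds the multiple correlation of $X$ with $Z$.

Let $\mathcal N$ be the set of laws (1) with $\beta=0$ and at most $s$ nonzero entries in $\gamma$. Let $P_\beta$ be the law with $\theta=\gamma=0$ and coefficient $\beta\ge0$. We call $P_\beta$ the *unconfounded alternative*. Our lower bounds apply even to this simple case.

Limits are taken as $n\to\infty$, and $q,s,k,\beta$ may depend on $n$. Put $L=\log(q/n)$. We assume

$$L\to\infty,\qquad 1\le s\le(q/n)^{1/6},\qquad sL=o(\sqrt n). \tag{A}$$

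For bounded $s$, the ratio $q/n$ may grow arbitrarily slowly. A prime denotes transposition, and $C$ denotes constants depending at most on $\rho$.

### 2.2 Access to the covariate of interest

A *$k$-query procedure* sees $Y$, $Z$ and an independent random seed. It then chooses $k\ge1$ vectors $v\in\mathbb R^n$, one at a time, and is told the exact value of each $v'X$. Every choice, and the final output, may be any measurable function of what has been seen so far. There is no limit on computation. A *$k$-query test* is such a procedure with output $\phi\in\{0,1\}$.

To relate this to Hemerik et al. (2021), put $H_\lambda=Z(Z'Z+\lambda I)^{-1}Z'$ and $R_\lambda=I-H_\lambda$. Let $Y^{*j}=(P_jR_\lambda+H_\lambda)Y$, where $P_1=I$ and $P_2,\dots,P_w$ are random permutation or sign-flipping matrices. Their three statistics $T_j$ are the sample correlations

$$\operatorname{cor}(R_\lambda Y^{*j},X),\qquad \operatorname{cor}(R_\lambda Y^{*j},R_{\lambda_X}X),\qquad \operatorname{cor}(Y^{*j},R_{\lambda_X}X). \tag{2}$$

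The first two define Freedman–Lane HD and the third defines Double Residualization. With

$$p_+=w^{-1}|\{j:T_j\ge T_1\}|,\qquad p_-=w^{-1}|\{j:T_j\le T_1\}|, \tag{3}$$

the *p*-value is $p=p_+$ or $p=2\min(p_+,p_-)$.

Up to a positive factor common to all $j$, the first statistic in (2) needs one query. So do the other two, apart from the dependence of $\lambda_X$ on $X$. Section 3.3 deals with that dependence.

## 3 Limits on power

### 3.1 Lower bound

Define

$$\Delta=\frac{(sL)^2}{k+sL},$$

$$\Delta_-=\max_{0\le r\le\rho}sr^2\Big\{2L-k\log\Big(1+\frac{r^2}{s(1-r^2)}\Big)\Big\},\qquad
\Delta_+=\max_{0\le r\le\rho}sr^2\Big\{2L+k\log\Big(1-\frac{r^2}{s}\Big)\Big\}.$$

These quantities have the same order. Indeed,

$$\frac{r^2}s\le-\log\Big(1-\frac{r^2}s\Big)\le\log\Big(1+\frac{r^2}{s(1-r^2)}\Big)\le\frac{r^2}{s(1-\rho^2)}. \tag{4}$$

Hence, with $\Delta_0=\max_{0\le x\le\rho^2}x(2sL-kx)$,

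$$(1-\rho^2)\Delta_0\le\Delta_-\le\Delta_+\le\Delta_0,\qquad \rho^2\Delta\le\Delta_0\le3\Delta. \tag{5}$$

For $s=1$ we have $\Delta_-=\Delta_+$. For general $s$, both are asymptotic to $2\rho^2sL$ if $k/(sL)\to0$, as is seen by taking $r=\rho$. Both are asymptotic to $(sL)^2/k$ if $k/(sL)\to\infty$, as is seen by taking $r^2=sL/k$.

**Theorem 1.** *Assume (A) and one of the following:*

*(a) $n\beta^2=o(1+\Delta)$;*

*(b) $\log s=o(L)$, $\Delta\to\infty$ and $n\beta^2\le(1-\varepsilon)\Delta_-$ for a fixed $\varepsilon>0$.*

*Then every sequence of $k$-query tests satisfies*

$$P_\beta(\phi=1)\le\sup_{P\in\mathcal N}P(\phi=1)+o(1).$$

The formula has a simple interpretation when $s=1$. Suppose an unknown column of $Z$ has correlation $r$ with $X$ and coefficient $t/\sqrt n$ in the outcome model. It mimics an effect $\beta=rt/\sqrt n$. The outcome supplies about $t^2/2$ nats of information on which column this is, and each query supplies about $-\frac12\log(1-r^2)$. A test can afford to adjust for order $n$ columns. It must therefore reduce $q$ candidates to about $n$, which takes $\log(q/n)$ nats.

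### 3.2 A test that attains the bound

The test below screens the nuisance covariates using $Y$ and $k-1$ entries of $X$. Its last query is a bias-corrected score. It borrows from double selection (Belloni et al., 2014), thresholding estimators of linear functionals (Collier, Comminges and Tsybakov, 2017) and bias-aware critical values (Armstrong et al., 2020). It uses the values of $s$ and $\rho$.

---

**Algorithm 1.** A $k$-query test with nominal level $\alpha\in(0,1)$.

1. Replace $k$ by $\min\{k,\lceil(sL)^2\rceil\}$. Split the rows into sets $I_1,I_2,I_3$, with $|I_1|=k-1$ and $|I_3|=n_3=\lceil n/(2+\sqrt\Delta)\rceil$.
2. Query the entries of $X$ in $I_1$. If $k\ge6$, let $V_j=-(k-2)\log(1-\hat r_j^2)$, where $\hat r_j$ is the uncentered correlation of $X$ and $Z_j$ on $I_1$. Otherwise let $V_j=0$.
3. Let $e=Y_{I_2}/\|Y_{I_2}\|$, $S=Z_{I_2}'e$ and $\tau=\sqrt{2L}+2$. Put $f_j=S_j\mathbf 1\{S_j^2+V_j>\tau^2\}$.
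4. Use the last query to obtain $T=e'X_{I_2}-n_3^{-1}f'Z_{I_3}'X_{I_3}$.
5. Reject if
$$|T|>(1+L^{-1/4})\sqrt{\Delta_+}+\sqrt{(1+2\|f\|^2/n_3)/\alpha}.$$

---

Write $\tilde\beta=\beta(1-\|\theta\|^2)/\operatorname{sd}(Y_i)$ for the standardized effect. Under $P_\beta$ it equals $\beta/\sqrt{1+\beta^2}$.

**Theorem 2.** *Assume (A), and consider any sequence of laws (1), with $\gamma$ unrestricted. If $\beta=0$, Algorithm 1 rejects with probability at most $\alpha+o(1)$. It rejects with probability tending to one in each of these cases:*

*(a) $n\tilde\beta^2/(1+\Delta)\to\infty$;*

*(b) $\theta=0$, $\Delta\to\infty$ and $n\tilde\beta^2\ge(1+\varepsilon)\Delta_+$ for a fixed $\varepsilon>0$.*

Table 1 combines the two theorems. Below the boundary, no asymptotically valid test has asymptotic power above its level. Above it, Algorithm 1 has power tending to one. In particular, under (A), the root-$n$ rate is attainable if and only if $(sL)^2=O(k)$.

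**Table 1.** Detection boundary for $n\beta^2$ at $P_\beta$, under (A).

| Number of queries | Further condition | Boundary | Precision |
|---|---|---|---|
| any $k$ | none | $1+(sL)^2/(k+sL)$ | order |
| $k=o(sL)$ | $\log s=o(L)$ | $2\rho^2sL$ | exact constant |
| $sL\ll k\ll(sL)^2$ | $\log s=o(L)$ | $(sL)^2/k$ | exact constant |
| $k=o(L^2)$ | $s=1$ | $\max_{0\le r\le\rho}r^2\{2L+k\log(1-r^2)\}$ | exact constant |

### 3.3 Permutation tests

A permutation test with $w\ge n$ may make enough queries in total to determine $X$. Theorem 1 therefore does not apply to it directly. However, any fixed moment of (3) involves only a bounded number of the statistics, and this suffices.

**Theorem 3.** *Assume (A) and one of the following:*

*(a) $n\beta^2=o(1+\Delta)$;*

*(b) $\log s=o(L)$, $k=o(sL)$ and $n\beta^2\le(2-\varepsilon)\rho^2sL$ for a fixed $\varepsilon>0$.*

*Let $w=w_n$ be arbitrary. Suppose that, up to a common positive random factor, each of $T_1,\dots,T_w$ is the output of a $k$-query procedure. Then, for fixed $0<\alpha<\alpha'<1$,*

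$$P_\beta(p\le\alpha)\le\sup_{P\in\mathcal N}P(p\le\alpha')+o(1). \tag{6}$$

*With $k=1$, the conclusion also holds for all three statistics in (2). Here $\lambda>0$ may be any function of $Y$, $Z$ and the seed, and $\lambda_X>0$ may be any function of all the data and the seed. The first arguments in (2) may be replaced by any nonconstant vectors computed from $Y$, $Z$ and the seed.*

The last sentence covers lasso and elastic net residuals, retuning after every permutation, and bootstrap resampling of the outcome. If such a *p*-value is asymptotically valid at all levels, uniformly over $\mathcal N$, then its asymptotic power at every root-$n$ alternative $P_\beta$ is at most its level. Already for $s=1$, nontrivial power requires

$$\beta\ge(1-o(1))\,\rho\sqrt{2\log(q/n)/n}.$$

Under (A), the fixed-dimensional result of Hemerik et al. (2021, Proposition 1) therefore has no uniformly valid extension. This does not contradict their simulations, which examine particular null distributions.

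Theorem 3 is sharp for its class of *p*-values. In the notation of Algorithm 1, take

$$T_1=\frac{|T|-(1+L^{-1/4})\sqrt{\Delta_+}}{\sqrt{1+2\|f\|^2/n_3}},\qquad T_j=\sqrt{\frac w{j-1}}\quad(j\ge2).$$

For $1\le i<w$, we have $p_+\le i/w$ exactly when Algorithm 1 rejects at level $i/w$. We do not claim that the ridge statistics (2) attain the boundary.

## 4 Discussion

In the model studied here, improving the outcome regression cannot remove the loss of power that uniform validity imposes on the tests of Hemerik et al. The statistic has to use more information about $X$. The rate starts to improve when $k$ exceeds order $sL$, and becomes parametric at order $(sL)^2$. Two rounds of queries suffice to attain it.

Some questions remain. For $s\ge2$ with $\log s=o(L)$ and $k$ of order $sL$, our bounds locate the boundary for $n\beta^2$ only within a factor $(1-\rho^2)^{-1}$. The exponent $1/6$ in (A) comes from the proof and is not claimed to be optimal. The lower bounds remain true for any larger null model. Algorithm 1, however, is analyzed only for independent Gaussian nuisance covariates and known $s$ and $\rho$, and serves to show that the lower bounds are sharp.

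## Supplementary material

We use the following published facts.

**(F1)** A family of $N\ge d$ real polynomials of degree at most 4 in $d$ variables has at most $(32eN/d)^d$ sign patterns in $\{-,0,+\}^N$ (Warren, 1968; Goldberg and Jerrum, 1995).

**(F2)** Let $P_m$ be the empirical law of $m$ independent draws from $P$. Suppose a class of sets picks out at most $\mathcal S$ subsets of any $2m$ points. With probability at least $1-\pi$, every set $A$ in the class satisfies
$$P_m(A)\ge P(A)-2\sqrt{P(A)\log(4\mathcal S/\pi)/m}.$$
This is the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1).

**(F3)** For $x>0$, $\mathbb P(k-\chi_k^2>2\sqrt{kx})\le e^{-x}$ (Laurent and Massart, 2000).

**(F4)** If $q/n\to\infty$, then $\|ZZ'/q-I\|=O_{\mathbb P}(\sqrt{n/q})$ in operator norm (Davidson and Szarek, 2001).

The lower bounds use the following mixture of null laws. Choose $s$ disjoint blocks of $m=\lfloor q/s\rfloor$ column indices. Draw one index uniformly from each block, independently. Let $\nu\in\mathbb R^q$ equal $s^{-1/2}$ at these indices and zero elsewhere. For $0<r\le\rho$ and $t\ge0$, put $b=t\sqrt{s/n}$. Let $\bar P$ be the mixture over $\nu$ of the laws in $\mathcal N$ with $\theta=r\nu$ and $\gamma=b\nu$.

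**Proposition 1.** *Assume (A) and $k=o(n)$. Let $\beta=rb$ and*

$$K=\frac{t^2}2+\frac k2\log\Big(1+\frac{r^2}{s(1-r^2)}\Big).$$

*Suppose that, for a fixed $\varepsilon>0$,*

$$K+2\sqrt{K\log s}+\log(ks^3)\le(1-\varepsilon)L. \tag{7}$$

*For any sequence of $k$-query procedures, consider the joint law of $Y$, $Z$, the seed and the answers. The total variation distance between these laws under $\bar P$ and under $P_\beta$ tends to zero.*

**Proof.** *Step 1: reversing the regressions.* Let $G\in\mathbb R^{n\times q}$ and $Y,\xi\in\mathbb R^n$ have independent standard normal entries, independent of $\nu$. Define two laws by

$$Q_0:\quad Z=G+bY\nu',\quad X=rZ\nu+\sqrt{1-r^2}\,\xi;\qquad\qquad Q_1:\quad Z=G,\quad X=\beta Y+\xi.$$

Given $\nu$, a row of $(Z\nu,Y)$ is centered normal under $\bar P$ and $Q_0$, with respective covariance matrices

$$\begin{pmatrix}1&b\\b&1+b^2\end{pmatrix},\qquad\begin{pmatrix}1+b^2&b\\b&1\end{pmatrix}.$$

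The Kullback–Leibler divergence between these is $b^4/2$. The conditional law of the remaining data is the same under both models. Since $t^2\le2L$, we have $nb^4\le4(sL)^2/n\to0$. By Pinsker's inequality, the total variation distance between $\bar P$ and $Q_0$ tends to zero. The same calculation for $(X,Y)$ applies to $P_\beta$ and $Q_1$. It remains to compare $Q_0$ and $Q_1$.

*Step 2: the likelihood ratio.* Condition on the seed and on $Y$, which have the same law under $Q_0$ and $Q_1$. We may assume $0<\|Y\|^2\le n+n^{3/4}$. All estimates below are uniform in these conditioned values and in the procedure. Put $\mu=tY/\sqrt n$.

Give the procedure an additional first query $Y/\|Y\|$. Rename $k+1$ as $k$, and replace $t^2$ by $\|\mu\|^2$ in $K$. This increases the left side of (7) by at most $o(L)$, so (7) still holds after decreasing $\varepsilon$.

By Gram–Schmidt we may assume the queries are orthonormal, replacing a redundant query by a new direction. They form the columns of a matrix in the set $\mathcal U$ of $n\times k$ matrices with orthonormal columns and first column $Y/\|Y\|$. Subtract the known contribution of $\beta Y$ from each answer, and call the resulting vector $y$. The query matrix is a function $U(Z,y)$.

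Put $c=r/\sqrt s$ and $v_a=1-r^2+ac^2$ for $0\le a\le s$, so that $v_s=1$. Let $\varphi_a$ be the $N(0,v_aI_k)$ density, and let $\ell(x)=\exp(\mu'x-\|\mu\|^2/2)$. For $U\in\mathcal U$ and $z\in\mathbb R^k$, define

$$F_0(z;U)=\varphi_0(z),\qquad F_a(z;U)=\frac1m\sum_{j\in\text{block }a}\ell(Z_j)\,F_{a-1}\big(z-cU'(Z_j-\mu);U\big).$$

Under $Q_1$, the vector $y$ is standard normal and independent of $Z$. Under $Q_0$, each chosen column is shifted by $\mu$. Given $Z$ and the chosen indices, $X-\beta Y$ is normal with covariance $v_0I$ and mean $c\sum(Z_j-\mu)$, summed over those indices. Given the previous answers, each new answer is therefore normal with variance $v_0$, and its mean is the corresponding projection of this mean vector. Multiplying these conditional densities and averaging over the indices gives the likelihood ratio of $(Z,y)$:

$$\Lambda=\frac{F_s(y;U(Z,y))}{\varphi_s(y)}. \tag{8}$$

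We bound $F_s$ from below for all $U$ and $z$ at once. From now on, expectations involving $Z$ are under $Q_1$.

*Step 3: measuring how atypical $z$ is.* Let $\zeta_0\sim\varphi_0$, and obtain $\zeta_a$ by adding an independent $N(0,c^2I_k)$ vector to $\zeta_{a-1}$. Then $\zeta_a\sim\varphi_a$. Define

$$\Pi_0(z)=L^{-1/2}\Big\{\frac{z_1^2}{v_0}+\frac1k\Big(\frac{\|z\|^2}{v_0}-k\Big)^2\Big\},\qquad \Pi_a(z)=\mathbb E\{\Pi_0(\zeta_0)\mid\zeta_a=z\}.$$

Each $\Pi_a$ is a nonnegative polynomial of degree at most 4. Moreover,

$$\mathbb E\{\Pi_{a-1}(\zeta_{a-1})\mid\zeta_a=z\}=\Pi_a(z),\qquad \mathbb E\,\Pi_s(\zeta_s)=3L^{-1/2}. \tag{9}$$

Write $u=z/\sqrt{v_a}$. Given $\zeta_a=z$, the means of $\zeta_0/\sqrt{v_0}$ and $\|\zeta_0\|^2/v_0-k$ are $\sqrt{v_0/v_a}\,u$ and $(v_0/v_a)(\|u\|^2-k)$. Since $v_0/v_a\ge1-\rho^2$, Jensen's inequality shows that $\Pi_a(z)<1$ implies

$$|u_1|\le CL^{1/4},\qquad \big|\|u\|^2-k\big|\le C\sqrt k\,L^{1/4}. \tag{10}$$

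*Step 4: the contribution of one column.* Fix $a\ge1$, $U$ and $z$. For a column $Z_j$ in block $a$, put

$$z^-=z-cU'(Z_j-\mu),\qquad W=\ell(Z_j)\,\frac{\varphi_{a-1}(z^-)}{\varphi_a(z)}.$$

Tilting by $\ell$ makes $Z_j-\mu$ standard normal. Hence $\mathbb EW=1$, and under the law tilted by $W$, the vector $z^-$ is distributed as $\zeta_{a-1}$ given $\zeta_a=z$.

Let $\kappa=c^2/v_a$. Under this tilted law we can write, with $g\sim N(0,I_k)$,

$$z^-/\sqrt{v_{a-1}}=\sqrt{1-\kappa}\,u+\sqrt\kappa\,g,\qquad U'(Z_j-\mu)=\sqrt\kappa\,u-\sqrt{1-\kappa}\,g.$$

The vector $\mu$ is $\|\mu\|$ times the first column of $U$. Substitution gives

$$\log W=K_a+\|\mu\|\sqrt\kappa\,u_1+\frac\kappa2(\|u\|^2-k)+\frac\kappa2(k-\|g\|^2)-\sqrt{1-\kappa}\,\big(\|\mu\|g_1+\sqrt\kappa\,u'g\big), \tag{11}$$

where $K_a=\|\mu\|^2/2+(k/2)\log(v_a/v_{a-1})\le K$. Since $v_{a-1}/v_a=1-\kappa$, we have $\|\mu\|^2+\kappa k\le2K\le2L$. Also $\kappa\le\min(1,C/s)$.

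Suppose $\Pi_a(z)<1$, and put $x=\log s+\sqrt L$. The remaining terms of (11) are bounded as follows.

- By (10), the second and third terms are $O(L^{3/4})$.
- By (F3), with tilted probability at least $1-e^{-x}$, the fourth is at most $\kappa\sqrt{kx}\le\sqrt{2L\kappa x}=O(L^{3/4})$.
- The last is centered normal, with variance at most $2K+O(L^{3/4})$ by (10). With tilted probability at least $1-e^{-x}$, it is at most $2\sqrt{K\log s}+o(L)$.

Define $M$ by $\log M=K+2\sqrt{K\log s}+\varepsilon L/2$. For large $n$ we obtain, uniformly in $a$, $U$ and $z$ with $\Pi_a(z)<1$,

$$\mathbb E\big[W\mathbf 1\{W>M\}\big]\le2e^{-\sqrt L}/s. \tag{12}$$

*Step 5: uniformity within a block.* For fixed $a$, consider the sets of values of $Z_j$ of the form

$$\{W>\omega,\ \Pi_{a-1}(z^-)<\omega^*\},\qquad U\in\mathcal U,\ z\in\mathbb R^k,\ \omega>0,\ \omega^*\in\mathbb R.$$

Membership of a given point is determined by the signs of $\log W-\log\omega$ and $\Pi_{a-1}(z^-)-\omega^*$. These are polynomials of degree at most 4 in the $d=nk+k+2$ parameters $(U,z,\log\omega,\omega^*)$. By (7), $m/d\to\infty$. Also $m/d\le q/n$. Thus (F1), with $N=4m$, gives $\log\mathcal S\le CnkL$.

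Apply (F2) to each block with $\pi=1/(sL)$. On an event $\mathcal G$ of probability at least $1-1/L$, all these sets, in all blocks, satisfy

$$P_m(A)\ge P(A)-\sqrt{\delta P(A)},\qquad \delta=CksLe^{-L}.$$

Let $h=(h_0-\Pi_{a-1}(z^-))_+$ for any constant $h_0\le1$. Then $0\le h\le1$ and

$$\min(W,M)\,h=\int_0^M\!\!\int_0^1\mathbf 1\{W>\omega,\ \Pi_{a-1}(z^-)<h_0-\omega^*\}\,d\omega^*\,d\omega.$$

Markov's inequality gives $P(W>\omega)\le1/\omega$. Hence, on $\mathcal G$, whenever $\Pi_a(z)<1$,

$$P_m(Wh)\ge\mathbb E\{\min(W,M)h\}-2\sqrt{\delta M}\ge\mathbb E(Wh)-\eta, \tag{13}$$

where $\eta=2e^{-\sqrt L}/s+2\sqrt{\delta M}$ and we used (12). By (7), $s^2\delta M\le CLe^{-\varepsilon L/2}$. Therefore $s\eta\to0$.

*Step 6: induction over blocks.* We claim that on $\mathcal G$, for all $a$, $U$ and $z$,

$$F_a(z;U)/\varphi_a(z)\ge1-a\eta-\Pi_a(z). \tag{14}$$

This is clear if $a=0$ or $\Pi_a(z)\ge1$. Otherwise take $h_0=1-(a-1)\eta$. The induction hypothesis and $F_{a-1}\ge0$ give $F_a(z;U)/\varphi_a(z)\ge P_m(Wh)$. Step 4 and (9) give $\mathbb E(Wh)\ge h_0-\Pi_a(z)$. Now (13) proves (14).

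Since (14) holds for every $U$, we may insert $U(Z,y)$. By (8) and (9), the conditional total variation distance is

$$\mathbb E(1-\Lambda)_+\le L^{-1}+s\eta+3L^{-1/2}\to0.\qquad\square$$

**Proof of Theorem 1.** In each case we exhibit a mixture of laws in $\mathcal N$ that the test cannot distinguish from $P_\beta$.

(a) By passing to subsequences, we may assume that $n\beta^2$ tends to zero or is bounded away from zero. In the first case, the divergence between $P_\beta$ and the null law with $\theta=\gamma=0$ is $n\beta^2/2\to0$, which suffices.

In the second case $\Delta\to\infty$, so eventually $k\le(sL)^2=o(n)$. Put

$$c_n=(n\beta^2/\Delta)^{1/2}\to0,\qquad r^2=\frac{c_nsL}{k+sL},\qquad t^2=c_nL.$$

Then $sr^2t^2=n\beta^2$, and $K=o(L)$ by (4). Moreover,

$$\log(ks^3)\le5\log s+2\log L\le5L/6+o(L).$$

Thus (7) holds and Proposition 1 applies. For later use, note that it applies with the same $\bar P$ when $k$ is multiplied by any fixed integer.

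(b) Let $r$ attain the maximum defining $\Delta_-$, and write $\Delta_-=sr^2t_*^2$. Since $t_*^2>0$, (4) gives $r^2\le\min(1,2sL/k)$. Hence $sr^2\le3\Delta/L$, and (5) gives $t_*^2\ge\rho^2(1-\rho^2)L/3$.

Take $t^2=n\beta^2/(sr^2)\le(1-\varepsilon)t_*^2$. Then $K\le L-\varepsilon t_*^2/2$, so $K/L$ is bounded away from one. The other terms on the left of (7) are $o(L)$, because $\log s=o(L)$ and $k\le(sL)^2$. Proposition 1 applies again. $\square$

**Proof of Theorem 2.** Reducing $k$ in step 1 of the algorithm has no effect when $\Delta\to\infty$, and never changes the order of $1+\Delta$. So assume $k\le\lceil(sL)^2\rceil=o(n)$. Then $|I_2|\ge n/3$ eventually, and $|I_2|/n\to1$ if $\Delta\to\infty$.

With $\hat\theta=Z_{I_3}'X_{I_3}/n_3$, write

$$T=\underbrace{(1-\|\theta\|^2)^{1/2}e'\xi_{I_2}}_{A_1}+\underbrace{\theta'(S-f)}_{A_2}-\underbrace{f'(\hat\theta-\theta)}_{A_3}.$$

*The bias $A_2$.* Put $D_j=\big|\sqrt{V_j}-\{-k\log(1-\theta_j^2)\}^{1/2}\big|$. We first show that $\mathbb ED_j^2\le C$. This is immediate for $k\le5$.

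For $k\ge6$, let $\vartheta=\theta_j/(1-\theta_j^2)^{1/2}$ and $\psi(x)=\{\log(1+x^2)\}^{1/2}$. Regressing $Z_j$ on $X$ gives

$$\sqrt{V_j}=\sqrt{k-2}\,\psi(\hat\vartheta),\qquad \hat\vartheta=(\vartheta\chi_{k-1}+N)/\chi_{k-2},$$

with independent chi variables and an independent standard normal $N$. The ratio $\chi_{k-1}/\chi_{k-2}$ has mean at least 1 and second moment $(k-1)/(k-4)$. Hence

$$k\,\mathbb E(\hat\vartheta-\vartheta)^2\le\frac{k(3\vartheta^2+1)}{k-4}\le C.$$

The function $\psi$ is 1-Lipschitz and $\psi(\vartheta)^2=-\log(1-\theta_j^2)$. The bound on $\mathbb ED_j^2$ follows.

Let $\mathcal A$ be the set of $j$ with $\theta_j\ne0$ and $S_j^2+V_j\le\tau^2$. Put

$$r^2=\sum_{j\in\mathcal A}\theta_j^2\le\rho^2,\qquad L_*=\frac12\Big\{\tau+\Big(s^{-1}\sum_{j:\theta_j\ne0}D_j^2\Big)^{1/2}\Big\}^2.$$

Then $1\le L_*/L=1+O_{\mathbb P}(L^{-1/2})$. For $j\in\mathcal A$, the triangle inequality gives $S_j^2-k\log(1-\theta_j^2)\le(\tau+D_j)^2$. By the Cauchy–Schwarz, Minkowski and Jensen inequalities,

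$$A_2^2\le r^2\sum_{j\in\mathcal A}S_j^2\le sr^2\{2L_*+k\log(1-r^2/s)\}\le(L_*/L)^2\Delta_+.$$

The last step evaluates the objective defining $\Delta_+$ at $r^2L/L_*$ in place of $r^2$, and uses convexity of $-\log(1-x)$. Thus, with probability tending to one,

$$|A_2|\le(1+L^{-1/4})\sqrt{\Delta_+}. \tag{15}$$

*The level.* Given the rows in $I_1\cup I_2$, the term $A_3$ has mean zero and variance

$$\{\|f\|^2+(\theta'f)^2\}/n_3\le2\|f\|^2/n_3.$$

If $\beta=0$, then $\xi_{I_2}$ is independent of $(e,f)$. So $\mathbb E\{(A_1-A_3)^2\mid e,f\}\le1+2\|f\|^2/n_3$. Chebyshev's inequality and (15) prove the assertion on the level.

*The power.* Let $\chi=\|Y_{I_2}\|/\operatorname{sd}(Y_i)$, a chi variable with $|I_2|$ degrees of freedom. Let $d_j$ be the population correlation of $Z_{ij}$ and $Y_i$, so that $\sum_jd_j^2\le1$. We can write

$$S_j=d_j\chi+(1-d_j^2)^{1/2}N_j,$$

where, for each $j$, the variables $\chi$, $N_j\sim N(0,1)$ and $V_j$ are independent.

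If $\theta_j\ne0$, we use $\mathbb Ef_j^2\le nd_j^2+1$. Suppose $\theta_j=0$. For $k\ge6$, $\hat r_j^2$ has the $\mathrm{Beta}(1/2,(k-2)/2)$ law, which is stochastically smaller than $\mathrm{Beta}(1,(k-2)/2)$. Hence, for every $k$, $V_j$ is stochastically smaller than $\chi_2^2$. If $f_j\ne0$, then either $|d_j|\chi>1$ or $N_j^2+V_j>(\tau-1)^2$. Therefore

$$\mathbb Ef_j^2\le4nd_j^2+2\,\mathbb E\big[\chi_3^2\,\mathbf 1\{\chi_3>\tau-1\}\big]\le4nd_j^2+Ce^{-L}.$$

Summing over $j$ gives $\mathbb E\|f\|^2\le Cn$. Both $A_3$ and the second term of the critical value are thus $O_{\mathbb P}(1+\Delta^{1/4})$.

Given $Y_{I_2}$, the term $A_1$ is normal with mean $\tilde\beta\chi$ and variance at most 1. Consequently

$$T=\tilde\beta\chi+A_2+O_{\mathbb P}(1+\Delta^{1/4}).$$

Case (a) follows from (5) and (15). In case (b), $A_2=0$ and $\chi/\sqrt n\to1$ in probability, which gives the result. $\square$

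**Proof of Theorem 3.** As in Theorem 1, subsequences with $n\beta^2\to0$ are immediate. Otherwise, in case (a), take the mixture $\bar P$ from the proof of Theorem 1(a). In case (b), take $r=\rho$ and $t^2=n\beta^2/(s\rho^2)\le(2-\varepsilon)L$. In both cases Proposition 1 applies, with the same $\bar P$, to any fixed multiple of $k$ queries.

Fix integers $i,l\ge0$. Draw $i+l$ independent uniform indices from $\{1,\dots,w\}$. Consider the test that rejects when $T_j\ge T_1$ at the first $i$ indices and $T_j\le T_1$ at the other $l$. The common positive factor does not affect these comparisons, so the test uses at most $(i+l+1)k$ queries. Its rejection probability is $\mathbb E(p_+^ip_-^l)$.

The expectations of this monomial under $P_\beta$ and $\bar P$ therefore differ by $o(1)$. By the Weierstrass theorem, the same holds for every continuous function of $(p_+,p_-)\in[0,1]^2$. Choosing a continuous function between $\mathbf 1\{p\le\alpha\}$ and $\mathbf 1\{p\le\alpha'\}$ proves (6). This covers the first statistic in (2).

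Up to a common positive factor, the other two statistics equal $v_j'R_{\lambda_X}X$, where $v_j$ depends only on $Y$, $Z$ and the seed. We show that replacing $R_{\lambda_X}$ by $I$ changes $p_+$ and $p_-$ by $o_{\mathbb P}(1)$, under both $P_\beta$ and $\bar P$. The preceding argument then completes the proof.

Let $B=ZZ'/q-I$. By (F4) we may work on the event $\|B\|\le1/4$. The matrix $R_{\lambda_X}$ is a positive multiple of $(I+c_XB)^{-1}$, where $c_X=q/(q+\lambda_X)\in(0,1)$.

Draw $j$ uniformly. If $v_j=v_1$, the comparison of $T_j$ and $T_1$ is unaffected by the replacement. Otherwise let $v=(v_j-v_1)/\|v_j-v_1\|$. The Neumann series and the Cauchy–Schwarz inequality give, for every $c_X$,

$$\big|v'(I+c_XB)^{-1}X-v'X\big|\le\Gamma:=\Big\{\sum_{l\ge1}4^l(v'B^lX)^2\Big\}^{1/2}.$$

Add independent standard normal variables $g_1,g_2,\dots$ to the seed, and put $v_*=\sum_{l\ge1}2^lg_lB^lv$. Given everything except the $g_l$, we have $v_*'X\sim N(0,\Gamma^2)$. Also $\|v_*\|=O_{\mathbb P}(\sqrt{n/q})$.

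Under $P_\beta$, given $Y$, $Z$ and the seed, $X$ is normal with mean $\beta Y/(1+\beta^2)$ and covariance $I/(1+\beta^2)$. Since $n\beta^2=O(sL)$,

$$v_*'X=O_{\mathbb P}\big(\sqrt{sLe^{-L}}\big)=o_{\mathbb P}(1),\qquad P_\beta(v_j\ne v_1,\ |v'X|\le x)\le Cx\quad(x>0).$$

These statements involve only two queries. By Proposition 1, $v_*'X=o_{\mathbb P}(1)$ under $\bar P$ as well, and the probability bound holds there with an added $o(1)$.

It follows, under both laws, that $\Gamma=o_{\mathbb P}(1)$ and that the probability of $\{v_j\ne v_1,\ |v'X|\le\Gamma\}$ tends to zero. Thus the expected fraction of comparisons in (3) changed by the replacement tends to zero, as required. $\square$
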